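# Allocating Cache to Chain-structured Jobs: The Price of Greediness and Approximation under Cache Reservation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a large model is served through pipeline parallelism, each job holds cache memory along a chain of servers, so throughput depends on how the cache is divided among chains. Sun, He and Hou place the model's $L$ blocks so that disjoint chains, with $c$ cache slots reserved per block, certify a target service rate. They then reallocate the cache greedily, fastest chain first. We ask how much of the certified rate survives this step.

The worst-case loss is a factor $\Theta(\log L)$ for every fixed $c\ge2$, and $\Theta(L)$ for $c=1$. For a given $c$, therefore, no constant safety margin ensures stability. Over arbitrary placements, the worst-case loss against the best allocation is exactly $L$. Finding that allocation is strongly NP-hard for every fixed $c$. However, on every placement with $c\ge2$, a polynomial-time algorithm attains a constant fraction of the optimal rate. It attains a fraction $1-\varepsilon$ once $c$ exceeds a threshold of order $\varepsilon^{-7/2}$. Neither guarantee depends on the number of servers or blocks.

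## 1 Introduction

A model that is too large for one GPU can be served by storing ranges of its layers, called blocks, on different servers. A request runs on a chain of servers that together hold all the blocks, and it occupies cache on each of them until it finishes. Sun, He and Hou [1] formalized the resulting resource allocation problem and proposed a three-step solution:

- GBP-CR places the blocks, building disjoint chains until their service rate exceeds the demand by a safety margin.
- GCA keeps this placement but allocates all the cache afresh, always to the fastest chain that still fits.
- JFFC dispatches each job to the fastest allocated chain with room for it.

The second step is meant to gain throughput from memory that the first step leaves unused. But a fast chain assembled from parts of several disjoint chains may leave behind parts that no longer connect. In this work, we ask whether *greedy allocation can lose the rate for which the placement was built, by how much, and how well a given placement can be used instead*.

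The answers rest on the fact that servers host intervals of blocks. This structure limits the damage one chain can do to the others, which both bounds the loss of GCA and allows a linear program to be rounded with little loss.

### 1.1 Related Work

**Pipeline-parallel model serving:** The closest work is [1], whose model we adopt. It proves that cache allocation is NP-hard for a prescribed list of chains, and that GCA finds all the chains needed by fastest-first dispatching. It does not bound the rate that GCA achieves. PETALS [2] routes requests greedily by latency. The algorithms in [3] guarantee the inference time as long as the number of concurrent requests stays within a design limit. Helix [4] computes the throughput of a placement as a maximum flow, with capacities measured in tokens per second. That reduction does not apply here, because the time for which a job holds a server's memory depends on its whole chain.

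**Path packing:** For edge-disjoint paths in a graph with $m$ edges, taking shortest paths first gives an $O(\sqrt m)$-approximation [5]. Cache allocation is a packing integer program, and general-purpose rounding [6] loses a factor $O(\min(J,L)^{1/c})$ on it, where $J$ is the number of servers. For general packing programs with a fixed capacity $c$, no constant factor is possible unless NP = ZPP [7]. To our knowledge, no size-independent guarantee was known for cache allocation under a given placement.

**Techniques:** We use the classical correspondence between interval covering and network flow [8, 9]. Our linear profit, a multiple of the flow value minus the flow cost, is the objective that Ford and Fulkerson [10] used for flows over time. Counting the resources that existing connections can block goes back to Clos [11].

### 1.2 Summary of Contributions

A placement has *reservation* $c$ if each server has at least $c$ cache slots per hosted block. Our contributions are:

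1. We bound the loss of GCA. On the placements of GBP-CR with a fixed $c\ge2$, the worst ratio of certified to achieved rate lies between $(1-o(1))\frac{c}{c-1}\ln L$ and $\frac{2c}{c-1}(2+\ln L)$. For $c=1$ and large $L$, it lies between $L/2-1$ and $L$. Over all placements, the worst ratio of optimal to achieved rate is exactly $L$.

2. We identify two favorable cases on the placements of GBP-CR. With equal memories, GCA is optimal for the placement. With equal computation speeds and positive communication times, it keeps at least $1/4$ of the certified rate.

3. We prove that optimal allocation under a given placement is strongly NP-hard for every fixed reservation. We give a polynomial-time algorithm that attains $1/200$ of the optimum whenever $c\ge2$, and $1-13/p^2$ of it whenever $c\ge p^7$ for an integer $p\ge2$.

**Roadmap.** Section 2 formulates the problem, Section 3 analyzes GCA and presents the new algorithm, Section 4 works through a small instance, and Section 5 concludes. **Proofs are deferred to Appendix A.**

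## 2 Problem Formulation

### 2.1 System Model

There are $J$ servers and $L$ blocks. Under a given placement, server $j$ hosts the interval $I_j=[a_j,b_j]$ of $m_j$ blocks. With memory $M_j$, block size $s_m$ and slot size $s_c$, it has $\widetilde M_j=\lfloor (M_j-s_mm_j)/s_c\rfloor$ cache slots. Processing $x$ blocks for a job takes $x$ slots and mean time
$$t_j(x):=\tau^c_j+\tau^p_jx.$$
The communication time $\tau^c_j$ and per-block computation time $\tau^p_j$ are nonnegative and not both zero. The placement has *reservation* $c\in\mathbb Z^+$ if $\widetilde M_j\ge c\,m_j$ for all $j$.

A *chain* is a sequence $k=(j_1,\dots,j_r)$ with $b_{j_{i-1}}+1\in I_{j_i}$ for all $i$ and $b_{j_r}=L$, where $b_{j_0}:=0$. Server $j_i$ processes $x_{kj_i}:=b_{j_i}-b_{j_{i-1}}$ blocks, and $x_{kj}:=0$ for $j\notin k$. The mean service time of the chain is $T_k:=\sum_{j\in k}t_j(x_{kj})$, and its *rate* is $1/T_k$.

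An *allocation* gives each chain a capacity $c_k\in\mathbb N$ such that
$$\sum_k c_kx_{kj}\le\widetilde M_j\quad\text{for all } j. \tag{1}$$
As in [1], we regard chain $k$ as $c_k$ *job servers*. The *size* of the allocation is $\sum_kc_k$, and its *rate* is $\nu=\sum_kc_k/T_k$. We assume that a nonempty allocation exists.

### 2.2 Optimization Problem

*Design objective:* We seek the largest rate $\nu^*$ of an allocation under the given placement. Suppose jobs arrive as a Poisson process of rate $\lambda$ and have independent exponential sizes with mean one. On an allocation of rate $\nu$, JFFC is stable if $\lambda<\nu$ [1, Lemma 3.6]. If $\lambda>\nu$, the queue grows without bound. Under any policy, the running jobs satisfy (1) at all times, so no policy sustains a rate above $\nu^*$.

*Greedy Cache Allocation (GCA):* Each step adds one job server on a fastest chain that fits in the free slots. The algorithm stops when no chain fits, and we denote its rate by $\nu_G$. The version in [1] fills a chain in one operation, which amounts to one way of breaking ties. Our results hold for every way.

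Free slots only decrease, so GCA produces job servers in nonincreasing order of rate. By [1, Theorem 3.5], these job servers suffice for sending every job to the fastest free chain among all possible chains.

*Greedy Block Placement with Cache Reservation (GBP-CR):* Given $c$, this algorithm sets $m_j=\min(\lfloor M_j/(s_m+cs_c)\rfloor,L)$ and sorts the servers by increasing *amortized time* $t_j(m_j)/m_j$. It lays their intervals end to end, starting at block 1. An interval that reaches block $L$ is shifted left, if necessary, to end there. This completes a chain, and the next server starts again at block 1. The set $\mathcal K_0$ of completed chains has the *certified rate*
$$\nu_0:=c\sum_{k\in\mathcal K_0}\Big(\sum_{j\in k}t_j(m_j)\Big)^{-1}.$$
The algorithm stops when the servers run out or $\nu_0\ge\lambda/\overline\rho$, where $\overline\rho<1$ is the target load. Its placement has reservation $c$.

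*Benchmark:* Let $r_j:=\lfloor\widetilde M_j/m_j\rfloor$. Call an allocation *reserved* if each server $j$ lies on at most $r_j$ of its job servers, and let $\nu_{\rm res}$ be the largest rate of such an allocation. This benchmark is defined for every placement. On those of GBP-CR,
$$\nu_0\le\nu_{\rm res}\le\nu^*. \tag{2}$$

## 3 Greedy and Optimized Cache Allocation

### 3.1 The Price of Greediness

#### 3.1.1 Comparison with the Optimum

**Theorem 3.1.** Every placement satisfies $\nu^*\le L\,\nu_G$. For all $L\ge2$ and $c\ge1$, the supremum of $\nu^*/\nu_G$ over placements with reservation $c$ equals $L$.

*Remark:* In the extremal example, GCA spends a scarce server's slots on blocks that another server could process. Removing one block from the scarce server raises $\nu_G$ by a factor of almost $L$, an effect similar to Braess's paradox.

#### 3.1.2 Comparison with the Certified Rate

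GCA does much better against reserved allocations. To show this, we take chains apart and reassemble them.

A *piece* is a pair $e=(j,x)$ with $1\le x\le m_j$. It has length $x_e:=x$, interval $I_e:=[b_j-x+1,b_j]$ and cost $t_e:=t_j(x)$. A *cover* is a set of pieces whose intervals together contain every block. Its cost is the sum of their costs, and it is *minimal* if no piece can be removed. A chain $k$ gives a cover of cost $T_k$ with disjoint intervals.

**Lemma 3.2.**

(a) In a minimal cover, each block lies in at most two pieces. The servers of the pieces form a chain that processes at most $x_e$ blocks at the server of piece $e$. Its service time is thus at most the cost of the cover.

(b) Suppose $n,z_e\in\mathbb N$ satisfy $\sum_{e:\ell\in I_e}z_e\ge n$ for every block $\ell$. Then there are $n$ minimal covers that together use each piece $e$ at most $z_e$ times. They can be listed, with multiplicities, in polynomial time.

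During a run of GCA, call server $j$ *open* if it has at least $m_j$ free slots, and *closed* otherwise. It is enough to control the closed servers at one block at a time.

**Lemma 3.3.** Let $\kappa>0$. Suppose that after any number $g$ of steps of GCA, every block $\ell$ satisfies
$$\sum_{j\text{ closed}:\ \ell\in I_j}r_j\le\kappa g. \tag{3}$$
Then $\nu_{\rm res}\le2\kappa\,\nu_G$.

A chain can visit many servers that host the same block $\ell$. However, a server that hosts $\ell$ and processes a distant block must host a long interval, so each slot is a small part of its cache. This leads to a harmonic sum.

**Theorem 3.4.** Let $\gamma:=\max_jm_j/\min_jm_j\le L$.

(i) If the placement has reservation $c\ge2$, then $\nu_{\rm res}\le\frac{2c}{c-1}(2+\ln\gamma)\,\nu_G$.

(ii) If all $\tau^p_j$ are equal and all $\tau^c_j$ are positive, then $\nu_{\rm res}\le4\nu_G$ under any placement.

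By (2), both bounds also apply to $\nu_0$.

#### 3.1.3 Tightness

The logarithm is necessary even on the placements of GBP-CR, and so is the condition $c\ge2$.

**Theorem 3.5.** Fix $c\ge1$ and $\overline\rho\in(0,1)$. For every sufficiently large $L$, there is an input on which GBP-CR with parameter $c$ reaches $\nu_0=\lambda/\overline\rho$ and
$$\frac{\nu_0}{\nu_G}\ \ge\ \begin{cases}L/2-1&\text{if } c=1,\\[2pt] (1-o(1))\,\dfrac{c}{c-1}\ln L&\text{if } c\ge2.\end{cases}$$
In particular, GBP-CR followed by GCA and JFFC is unstable on this input.

The loss requires unequal memories.

**Theorem 3.6.** If all $M_j$ are equal, then $\nu_G=\nu^*$ on the placement of GBP-CR.

*Remark:* Theorem 3.5 concerns a given $c$. The second tuning method of [1] runs GCA for each candidate $c$, so it would detect the loss and might choose another value. One can also keep $\nu_0$ by first giving capacity $c$ to each chain in $\mathcal K_0$ and running GCA on the remaining slots. We next turn to the harder goal of approaching $\nu^*$ on an arbitrary placement.

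### 3.2 Optimized Cache Allocation

#### 3.2.1 NP-hardness

The reduction in [1, Theorem 3.1] prescribes which chains may be used. The problem stays hard when every chain of the placement is available.

**Theorem 3.7.** For every fixed $c\ge1$, computing $\nu^*$ is strongly NP-hard on placements with reservation $c$, even if all chains have the same service time.

#### 3.2.2 Linear Program

Let the placement have reservation $c\ge2$. Choose an integer $q\ge1$ and rationals $\sigma,\beta>1$ such that
$$\omega:=\frac{q\sigma}{(\sigma-1)c}<1.$$

*Lengths:* Let $\mathcal P_j$ be the set of pieces $(j,\lfloor m_j\sigma^{-s}\rfloor)$ of positive length, for $s=0,1,\dots$, and let $\mathcal P:=\bigcup_j\mathcal P_j$. A fraction $\omega$ of the cache pays for $q$ extra copies of each piece, since
$$q\sum_{e\in\mathcal P_j}x_e\le\frac{q\sigma}{\sigma-1}m_j\le\omega\widetilde M_j. \tag{4}$$

*Rates:* We replace $1/T$ by its tangents, using
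$$\frac2\theta-\frac T{\theta^2}=\frac1T\Big(1-\big(1-T/\theta\big)^2\Big)\le\frac1T. \tag{5}$$
Put $T_{\min}:=\min_jt_j(1)$, $T_{\max}:=\sum_jt_j(m_j)$ and $R:=\lfloor\log_\beta(T_{\max}/T_{\min})\rfloor$. For each *class* $i=0,\dots,R$, define
$$\theta_i:=\frac{1+\beta}2\beta^iT_{\min},\qquad \Pi_i(n,z):=\frac{2n}{\theta_i}-\frac1{\theta_i^2}\sum_{e\in\mathcal P}t_ez_e.$$
The linear program is
$$\begin{aligned}\max_{n_i,\,y^i\ge0}\quad&\sum_{i}\Pi_i(n_i,y^i)\\ \text{s.t.}\quad&\sum_{e\in\mathcal P:\,\ell\in I_e}y^i_e\ge n_i&&\text{for all } i,\ell,\\ &\sum_i\sum_{e\in\mathcal P_j}x_ey^i_e\le(1-\omega)\widetilde M_j&&\text{for all } j.\end{aligned} \tag{6}$$

**Lemma 3.8.** The optimal value of (6) is at least $\dfrac{1-\omega}{\sigma^2}\cdot\dfrac{4\beta}{(1+\beta)^2}\,\nu^*$.

#### 3.2.3 Rounding

*Algorithm:* One class alone is a flow problem and is easy to round. The difficulty is that the classes share servers, so rounding up in each class would accumulate an error proportional to their number. Algorithm 1 treats the classes from fastest to slowest and caps the total excess on each piece at $q$.

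A later class then runs short only on pieces that have already been used at least $q$ times. By Lemma 3.2(a), few of those pieces contain any one block. Since later classes are geometrically slower, their loss can be charged to the rate already collected.

> **Algorithm 1: Class-by-Class Rounding (CCR)**
>
> 1. Compute an optimal solution $(n_i,y^i)_{i=0}^R$ of (6). Set $Z_e\leftarrow0$ for all $e\in\mathcal P$.
> 2. For $i=0,\dots,R$, perform lines 3–6.
> 3. Set $u_e\leftarrow\lfloor y^0_e+\dots+y^i_e\rfloor+q-Z_e$ for all $e\in\mathcal P$.
> 4. Find integers $(n,z)$ maximizing $\Pi_i(n,z)$ subject to $0\le z\le u$ and $\sum_{e:\ell\in I_e}z_e\ge n\ge0$ for all $\ell$.
> 5. Extract $n$ minimal covers by Lemma 3.2(b). Keep those of cost at most $2\theta_i$.
> 6. For each kept cover, add a job server on its chain, and increase $Z_e$ by one for each of its pieces.

*Complexity:* In the covering constraints of line 4, every column has consecutive ones up to sign. The matrix is therefore totally unimodular, and the linear relaxation of line 4 has an integral optimal vertex [9, Chapter 19]. Identical covers are handled together. CCR thus runs in time polynomial in $J$, $L$, the bit length of the input and parameters, $1/(\sigma-1)$ and $1/(\beta-1)$.

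*Analysis:* The guarantee does not depend on the size of the system.

**Theorem 3.9.** On any placement with reservation $c\ge2$, and for any parameters with $\omega<1$, CCR returns an allocation of rate at least $\alpha\nu^*$, where
$$\alpha=\frac{1-\omega}{\sigma^2}\cdot\frac{4\beta}{(1+\beta)^2}\cdot\Big(1+\frac8{q(\beta-1)}\Big)^{-1}.$$
In particular:

(i) The choice $(q,\sigma,\beta)=(1,3,9)$ gives $\alpha\ge1/200$.

(ii) If $c\ge p^7$ for an integer $p\ge2$, the choice $(q,\sigma,\beta)=(p^3,\,1+p^{-2},\,1+p^{-1})$ gives $\alpha\ge1-13/p^2$.

Thus CCR followed by JFFC supports a fraction $1-O(c^{-2/7})$ of the arrival rate that any policy can support on the placement.

The formulation in [1, (7)] instead minimizes the size of the allocation subject to a required rate. The guarantee carries over in the following form.

**Corollary 3.10.** Under the hypotheses of Theorem 3.9, let $0<\Lambda\le\nu^*$, and let $n^*$ be the least size of an allocation of rate at least $\Lambda$. An allocation of size at most $n^*$ and rate at least $\alpha\Lambda$ can be found with polynomially many calls to CCR.

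## 4 Performance Evaluation

We evaluate one small instance exactly, to show that instability does not require a large system. The instance is constructed for this purpose, and we have not run experiments.

We take $L=70$, $s_m=1.32$ GB, $s_c=0.11$ GB, $c=7$ and $\overline\rho=0.7$, as in the simulations of [1]. There are six servers, each with $\tau^p_j=0.1$ s and $M_j=2.09\,m_j$ GB, so $\widetilde M_j=7m_j$. The table lists them by increasing amortized time.

| Server | $A_1$ | $A_2$ | $A_3$ | $B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|
| $m_j$ | 23 | 28 | 24 | 22 | 24 | 24 |
| $\tau^c_j$ (s) | 0.92 | 1.13 | 0.98 | 0.93 | 1.02 | 1.03 |
| Blocks under GBP-CR | 1–23 | 24–51 | 47–70 | 1–22 | 23–46 | 47–70 |

*Block placement:* For $\lambda=0.9$ requests/s, GBP-CR builds the chains $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$. It certifies $\nu_0=7/10.53+7/9.98\approx1.366$, which exceeds $\lambda/\overline\rho\approx1.286$.

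*Cache allocation:* Every chain contains $A_i$ or $B_i$ for each $i$, so the fastest chain is $(A_1,B_2,A_3)$, with time 9.92 s. GCA gives it capacity 7. This exhausts $A_1$ and leaves 7 slots on $B_2$. Only these two servers host block 23, and entering $B_2$ at that block takes 24 slots. GCA therefore stops with more than half of all slots free.

*Outcome:* We get $\nu_G=7/9.92\approx0.706<\lambda$, so the queue diverges. The two disjoint chains would have run at load about $0.64$. The instance also shows that the constant 4 in Theorem 3.4(ii) cannot be lowered below $1.9$.

## 5 Conclusion

In the worst case, allocating cache to the fastest chains first loses a logarithmic factor of the certified rate for fixed $c\ge2$, and a linear factor for $c=1$. The interval structure that limits this loss also gives a constant-factor approximation for $c\ge2$, whose ratio tends to one as $c$ grows.

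Several questions remain. Our logarithmic bounds differ asymptotically by a factor of two. The constants in Theorem 3.9 are weak at the values of $c$ used in [1], so in practice one would run both CCR and GCA and keep the better allocation. We do not know whether a constant factor is achievable for $c=1$, or whether an approximation scheme exists for fixed $c$.

## A Appendix

### A.1 Notation

Write $(x)_+:=\max(x,0)$. For $\mu>0$, let $g(\mu)$ be the number of job servers of GCA whose rate exceeds $\mu$. They are created in the first $g(\mu)$ steps, after which no chain of rate above $\mu$ fits. We will use
$$\nu_G=\int_0^\infty g(\mu)\,d\mu,\qquad\int_0^\infty(1-\mu T)_+\,d\mu=\frac1{2T}. \tag{7}$$
At a given step of GCA, $U_j$ denotes the number of slots in use at server $j$.

### A.2 Supporting Proofs

**Proof of Theorem 3.1.** Fix an optimal allocation and $\mu>0$, and consider GCA after $g(\mu)$ steps. An optimal job server $k$ of rate above $\mu$ no longer fits, so it has a server $j$ with $x_{kj}\ge\widetilde M_j-U_j+1$. Charge it to one such server.

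Since $x_{kj}\le\widetilde M_j$, a charged server has $1\le U_j\le\widetilde M_j$. By (1), it receives at most $\widetilde M_j/(\widetilde M_j-U_j+1)$ charges. This is at most $U_j$, because $(U_j-1)(\widetilde M_j-U_j)\ge0$. Hence at most $\sum_jU_j=L\,g(\mu)$ optimal job servers have rate above $\mu$. Integrating over $\mu$ gives $\nu^*\le L\nu_G$.

For tightness, take two servers with $\tau^p_j=0$:

- Server 1 hosts $[1,L]$, with $cL$ slots and $\tau^c_1=1$.
- Server 2 hosts $[1,L-1]$, with $cL(L-1)$ slots and $\tau^c_2=\epsilon>0$.

GCA fills server 1 with $c$ copies of the chain $(1)$, so $\nu_G=c$. The chain $(2,1)$ admits capacity $cL$, so $\nu^*\ge cL/(1+\epsilon)$. Now let $\epsilon\to0$. For the remark, note that $(2,1)$ is the only chain once server 1 drops block 1. ∎

**Proof of Lemma 3.2.** (a) Among three intervals with a common point, one lies in the union of the other two. Thus no block lies in three pieces of a minimal cover.

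Also, no interval of a minimal cover contains another. The intervals can therefore be ordered with both endpoints strictly increasing, and in particular their servers are distinct. The first starts at 1, the last ends at $L$, and consecutive ones leave no gap. So each interval contains the block just after the end of its predecessor. The servers thus form a chain in which each processes a subset of its piece.

(b) Take nodes $0,\dots,L$. For a piece $e$ with $I_e=[a,b]$, send $z_e$ units of flow on an arc $a-1\to b$. For each block $\ell$, send $\sum_{e:\ell\in I_e}z_e-n\ge0$ units on an arc $\ell\to\ell-1$.

The net flow from $\{0,\dots,\ell-1\}$ to $\{\ell,\dots,L\}$ is $n$ for every $\ell$, so this is an integral flow of value $n$ from $0$ to $L$. Flow decomposition gives $n$ paths from $0$ to $L$, with at most as many distinct paths as there are arcs. Each path crosses every such cut forward, so its pieces form a cover. Remove pieces from each cover until it is minimal. ∎

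**Proof of Lemma 3.3.** Let $T_1^*,T_2^*,\dots$ be the service times of the job servers in a best reserved allocation. Fix $\mu>0$, and put
$$g:=g(\mu),\qquad A:=\{i:\mu T_i^*<1\},\qquad S:=\sum_{i\in A}T^*_i.$$
We claim that
$$\kappa g\ \ge\ |A|-\mu S=\sum_i(1-\mu T_i^*)_+. \tag{8}$$

Suppose not, and consider GCA after $g$ steps. The pieces of the job servers in $A$ have total cost $S$ and cover every block exactly $|A|$ times. Delete the pieces on closed servers. Server $j$ carries at most $r_j$ pieces, so by (3) every block is still covered at least $n:=\lceil|A|-\kappa g\rceil$ times. By our supposition, $n>\mu S\ge0$.

Lemma 3.2(b) now gives a minimal cover of cost at most $S/n<1/\mu$ that uses only open servers. Its chain fits and has rate above $\mu$, contradicting the definition of $g(\mu)$. This proves (8). Integrating (8) over $\mu$ and using (7) gives $\kappa\nu_G\ge\nu_{\rm res}/2$. ∎

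**Proof of Theorem 3.4.** (i) Let $m_{\min}$ and $m_{\max}$ be the smallest and largest $m_j$. We first show that every chain $k$ and block $\ell$ satisfy
$$\sum_{j:\,\ell\in I_j}\frac{x_{kj}}{m_j}\le2+\ln\gamma. \tag{9}$$
The server that processes $\ell$ contributes at most 1. Earlier servers on the chain end before $\ell$ and contribute nothing. If a later server $j$ hosts $\ell$ and processes block $\ell+d-1$, then $d\ge2$ and $\max(d,m_{\min})\le m_j\le m_{\max}$. Each block is processed once, so the later servers contribute at most
$$\sum_{d=2}^{m_{\max}}\frac1{\max(d,m_{\min})}\le1+\ln\gamma.$$
This proves (9).

A closed server has
$$U_j>\widetilde M_j-m_j\ge(1-1/c)\widetilde M_j\ge(1-1/c)\,r_jm_j.$$
Summing (9) over the first $g$ job servers therefore gives
$$\sum_{j\text{ closed}:\ \ell\in I_j}r_j\le\frac c{c-1}\sum_{j:\,\ell\in I_j}\frac{U_j}{m_j}\le\frac c{c-1}(2+\ln\gamma)\,g.$$
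Lemma 3.3 completes the proof of (i).

(ii) Suppose the chain chosen in some step contains three servers $j,j',j''$, in this order, that host $\ell$ and are open before the step. Then $a_{j''}\le\ell\le b_j<b_{j''}$, so deleting all servers between $j$ and $j''$ leaves a chain. This chain fits because $j''$ is open. It has the same computation time and strictly less communication time, which contradicts the greedy choice.

Each step thus visits at most two open servers that host $\ell$. A visit takes at most $m_j$ slots, so a closed server $j$ was visited at least $r_j$ times while open. Hence (3) holds with $\kappa=2$. ∎

**Proof of Theorem 3.5.** *Lengths:* Let $w:=1$ if $c=1$, and $w:=\lceil\ln L\rceil$ otherwise. Put $N:=cw$ and $\delta:=(c-1)/N$. Let $h_0:=2N$, and let $h_i$ be the smallest even integer greater than $h_{i-1}/(1-\delta)$.

Then $\delta h_i<h_i-h_{i-1}\le\delta h_i+2$. Since $h_i\ge2N$, this gives
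$$(c-1)h_i<N(h_i-h_{i-1})\le c\,h_i\qquad(i\ge1). \tag{10}$$
Let $n$ be the largest index with $Nh_n<L$, which exists for large $L$.

*Servers:* An *$h$-pair* consists of a *head* with $m_j=h$ followed by a *tail* with $m_j=L-h+1$. Number the servers $1,\dots,J$ in the following order:

1. $w$ copies of the $h_0$-pair;
2. one $h_i$-pair for each $i=1,\dots,n$;
3. $w$ *full* servers, with $m_j=L$.

Set $M_j=(s_m+cs_c)m_j$, so that $\widetilde M_j=cm_j$, and let $\epsilon:=1/(JL^2)$. Heads and full servers have $\tau^c_j=0$ and $\tau^p_j=1+j\epsilon$. Tails have $\tau^c_j=(1+j\epsilon)m_j$ and $\tau^p_j=0$.

Server $j$ has amortized time $1+j\epsilon$, so GBP-CR follows the numbering. It places each $h$-pair on $[1,h]$ and $[h,L]$, and each full server on $[1,L]$. Choose $\lambda$ so that the target is reached exactly with the last chain. Each of the $n+2w$ chains has $\sum_jt_j(m_j)\le(L+1)(1+L^{-2})\le L+2$. Hence
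$$\nu_0\ge\frac{c(n+2)}{L+2}. \tag{11}$$

*The first $N$ steps of GCA:* A chain without a tail has time in $(L,L+1)$. A tail on $[h,L]$ must follow a head that ends at some $h'\ge h-1$. Both $h$ and $h'$ are even, so $h'\ge h$. A chain with a tail therefore has time above $h'+(L-h+1)\ge L+1$.

Call a chain a *staircase* if it consists of an $h_0$-head, then the heads of lengths $h_1,\dots,h_n$, then a full server. We show by induction that the first $N$ steps choose staircases.

Suppose fewer than $N$ have been chosen. Let $k$ be the staircase that uses the lowest-numbered $h_0$-head with at least $h_0$ free slots and the lowest-numbered full server with at least $L-h_n$ free slots. Both exist, since each of the $w$ candidates can carry $c$ staircases. The other heads have room by (10), so $k$ fits.

Consider any fitting chain without a tail. It uses an $h_0$-head only for all $h_0$ of its blocks, and it uses a full server for at least $L-h_n$ blocks. Moreover, the $h_i$-head is the lowest-numbered non-tail server hosting any block in $(h_{i-1},h_i]$. So this chain processes every block on a server numbered at least as high as the one that $k$ uses. Hence $k$ is the unique fastest chain that fits.

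*Termination:* After $N$ steps, no server can accept a job at block 1:

- The $h_0$-heads are exhausted.
- For $i\ge1$, the $h_i$-head has fewer than $h_i$ free slots, by (10).
- The full servers have $Nh_n<L$ free slots in total.
- Tails do not host block 1.

GCA therefore stops with $\nu_G\le N/L$. With (11),
$$\frac{\nu_0}{\nu_G}\ge\frac L{L+2}\cdot\frac{c(n+2)}N. \tag{12}$$

*The ratio:* If $c=1$, then $N=1$ and $h_i=2(i+1)$. The maximality of $n$ gives $n+2\ge L/2$, so the right side of (12) is at least $L/2-1$.

If $c\ge2$, then $h_i\le h_{i-1}/(1-\delta)+2$ implies $h_i+2/\delta\le(h_{i-1}+2/\delta)/(1-\delta)$. Since $h_0+2/\delta\le4N$,
$$L/N\le h_{n+1}\le4N(1-\delta)^{-(n+1)}.$$
Using $\ln\frac1{1-\delta}\le\frac\delta{1-\delta}$, we obtain $n+1\ge\frac{1-\delta}\delta\ln\frac L{4N^2}$. Therefore
$$\frac{\nu_0}{\nu_G}\ge\frac L{L+2}\cdot\frac c{c-1}(1-\delta)\ln\frac L{4N^2}=(1-o(1))\frac c{c-1}\ln L.$$

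In both cases the ratio exceeds $1/\overline\rho$ for large $L$, and then $\nu_G<\overline\rho\,\nu_0=\lambda$. ∎

**Proof of Theorem 3.6.** All servers host the same number $m$ of blocks. With $K:=\lceil L/m\rceil$, they fall into layers that host $((i-1)m,im]$ for $i<K$, and $(L-m,L]$ for $i=K$. For $K\ge2$ we have $L-m\ge(K-2)m+1$, so layer $K$ can be entered only from layer $K-1$.

Every chain thus takes exactly one server from each layer, and the number $x$ of blocks processed there depends only on the layer. Regard server $j$ as $\lfloor\widetilde M_j/x\rfloor$ seats, each of cost $t_j(x)$. Step $g$ of GCA takes the $g$-th cheapest seat in each layer, until some layer runs out.

So GCA has the largest possible size, and its first $g$ job servers have the least total time among all allocations of size $g$. For any allocation,
$$\sum_kc_k(1-\mu T_k)_+=\max_g\,(g-\mu S_g),$$
where $S_g$ is the total time of its $g$ fastest job servers. GCA therefore maximizes this quantity for every $\mu>0$. Integrating by (7) shows that it maximizes the rate. ∎

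**Proof of Theorem 3.7.** We reduce from 3-Partition, which is strongly NP-complete [12]. The input is a list of integers $d_1,\dots,d_{3p}\in(B/4,B/2)$ with sum $pB$. The question is whether they can be split into $p$ triples of sum $B$.

Let $L:=B+2$, $\tau^c_j:=0$ and $\tau^p_j:=1$, so that every chain has time $L$. The following placement has reservation $c$.

| Server | Number | Blocks | Slots |
|---|---|---|---|
| Source $i$ | one for each $i$ | $[1,L-d_i]$ | $(c+1)(L-d_i)$ |
| Extra source | one | $[1,1]$ | $cp$ |
| Absorber $i$ | one for each $i$ | last $d_i$ | $cd_i$ |
| Bin | $p$ | last $B+1$ | $c(B+1)+B$ |

Only sources host block 1, so every allocation has size at most $n_0:=3p(c+1)+cp$. Suppose an allocation has size $n_0$. Then each source is filled by chains that start there, so each chain is a source followed by an absorber or a bin.

The absorbers and bins thus receive $c+1$ *small items* of size $d_i$ for each $i$, and $cp$ *large items* of size $B+1$. The total size of these items equals the total number of slots on the absorbers and bins, so each of them is exactly full.

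Large items fit only in bins, at most $c$ per bin. Each bin therefore holds exactly $c$ large items, together with small items of total size $B$. There must be exactly three of the latter. The other $3pc$ small items go to the absorbers.

Absorber $i$ accepts only items of size at most $d_i$, so it needs at least $c$ items to be full. It therefore holds exactly $c$ items, all of size $d_i$. The small items in the bins thus form the multiset $\{d_1,\dots,d_{3p}\}$ and give a 3-partition.

Conversely, a 3-partition yields an allocation of this form. Hence $\nu^*=n_0/L$ if and only if a 3-partition exists. All numbers in the construction are polynomial in $B$ and $p$. ∎

**Proof of Lemma 3.8.** For $1\le x\le m_j$, take the largest $s$ with $m_j\sigma^{-s}\ge x$. This gives a piece $(j,x')\in\mathcal P_j$ with $x\le x'\le\sigma x$. Apply this replacement to each piece of each chain $k$ in an optimal allocation. The result is a cover of cost $T'_k\in[T_{\min},T_{\max}]$, with $T'_k\le\sigma T_k$.

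Assign this cover to the class $i$ with $\beta^iT_{\min}\le T'_k<\beta^{i+1}T_{\min}$. Add the weight $c_k(1-\omega)/\sigma$ to $n_i$, and to $y^i_e$ for each of its pieces $e$. The covering constraints of (6) hold by construction. The memory constraints follow from (1) and $x'\le\sigma x$.

We have $|1-T'_k/\theta_i|\le(\beta-1)/(\beta+1)$. By (5), each unit of weight earns at least
$$\frac{4\beta}{(1+\beta)^2}\cdot\frac1{T'_k}\ge\frac{4\beta}{(1+\beta)^2}\cdot\frac1{\sigma T_k}.$$
Summing over the chains proves the lemma. ∎

**Proof of Theorem 3.9.** Let $Y^i_e:=y^0_e+\dots+y^i_e$, with $Y^{-1}_e:=0$. Let $Z^i_e$ be the value of $Z_e$ at the start of round $i$, and let $u^i_e$ be the capacity set in that round.

*Feasibility:* By induction, $Z^i_e\le\lfloor Y^{i-1}_e\rfloor+q$. Indeed, this bound gives $u^i_e\ge0$, and round $i$ raises $Z_e$ by at most $u^i_e$. At the end, $Z_e\le Y^R_e+q$. By Lemma 3.2(a), (6) and (4), the number of slots used at server $j$ is at most
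$$\sum_{e\in\mathcal P_j}x_e(Y^R_e+q)\le(1-\omega)\widetilde M_j+\omega\widetilde M_j=\widetilde M_j.$$

*Shortfall of a class:* We always have $u^i_e\ge\lfloor Y^i_e\rfloor-\lfloor Y^{i-1}_e\rfloor>y^i_e-1$. If $Z^i_e\le q-1$, then also $u^i_e\ge\lfloor Y^i_e\rfloor+1>y^i_e$. Together these give
$$(y^i_e-u^i_e)_+\le Z^i_e/q.$$

Let $N_i$ be the number of covers kept in round $i$. Kept covers are minimal, so Lemma 3.2(a) gives, for every block $\ell$,
$$\sum_{e:\,\ell\in I_e}(y^i_e-u^i_e)_+\le\frac2q\sum_{i'<i}N_{i'}=:D_i.$$

Thus $n'=(n_i-D_i)_+$ and $z'_e=\min(y^i_e,u^i_e)$ are feasible for the linear relaxation of line 4. That relaxation has an integral optimum, so the pair $(n,z)$ found in round $i$ satisfies
$$\Pi_i(n,z)\ge\Pi_i(n',z')\ge\Pi_i(n_i,y^i)-2D_i/\theta_i. \tag{13}$$

*Rate of a class:* Let $V_i$ be the sum of the reciprocal costs of the covers kept in round $i$, and let $V:=\sum_iV_i$. By Lemma 3.2(a), the output has rate at least $V$.

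Give a cover of cost $T$ the profit $2/\theta_i-T/\theta_i^2$. The $n$ extracted covers have total cost at most $\sum_et_ez_e$, so their total profit is at least $\Pi_i(n,z)$. The discarded covers have negative profit. Hence (5) gives $V_i\ge\Pi_i(n,z)$. Each kept cover costs at most $2\theta_i$, so also $N_i\le2\theta_iV_i$.

*Total loss:* Since $\theta_{i+1}=\beta\theta_i$,
$$\sum_i\frac{2D_i}{\theta_i}=\frac4q\sum_{i'}N_{i'}\sum_{i>i'}\frac1{\theta_i}\le\frac4{q(\beta-1)}\sum_{i'}\frac{N_{i'}}{\theta_{i'}}\le\frac{8V}{q(\beta-1)}.$$
Summing (13) over $i$ shows that $\big(1+\frac8{q(\beta-1)}\big)V$ is at least the value of (6). Lemma 3.8 then gives $V\ge\alpha\nu^*$.

*Parameters:* In (i), $\omega\le3/4$, so $\alpha\ge\frac1{36}\cdot\frac{36}{100}\cdot\frac12=\frac1{200}$.

In (ii), $\omega\le2p^5/c\le2/p^2<1$. The four factors
$$1-\omega,\qquad\sigma^{-2},\qquad\frac{4\beta}{(1+\beta)^2},\qquad\Big(1+\frac8{q(\beta-1)}\Big)^{-1}$$
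lie in $[0,1]$. They fall short of 1 by at most $2/p^2$, $2/p^2$, $1/(4p^2)$ and $8/p^2$, respectively. Their product is therefore at least $1-13/p^2$. ∎

**Proof of Corollary 3.10.** We first approximate the best rate among allocations of size at most $n$. If $n\le c$, then $n$ copies of a fastest chain fit and are optimal.

If $n>c$, append a block $L+1$, hosted only by a new server with $n$ slots and zero times. The new placement has reservation $c$. Its allocations correspond to the original allocations of size at most $n$, with the same rates. Define $T_{\min}$ over the original servers. Every cover still costs at least $T_{\min}$, so the proofs of Lemma 3.8 and Theorem 3.9 apply unchanged.

Say that $n$ *succeeds* if this procedure returns a rate of at least $\alpha\Lambda$. Every $n\ge n^*$ succeeds, and $n=0$ fails. Bisection between $0$ and $\sum_j\widetilde M_j$ finds an $n$ that succeeds while $n-1$ fails. Then $n-1<n^*$, so the allocation found for $n$ has size at most $n^*$. ∎
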